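# Self-Organized Aggregation without Computation: Possible for Three Robots, Impossible for Four or More

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauci et al. (2014) proposed to aggregate memoryless differential-drive robots whose only sensor reports whether another robot lies straight ahead. Steinberg and Solovey (2025) showed that, in the absence of noise, pushing and slippage, each controller of this kind fails from some initial state for some number of robots, which depends on the controller. Under the same assumptions, we determine exactly which swarm sizes can be aggregated: some controller aggregates $n$ robots from every initial state if and only if $n\le 3$. For three robots, turning on the spot until a robot is seen and then driving straight succeeds in time linear in the initial diameter. For every $n\ge4$, every controller fails on a nonempty open set of initial states, from which the swarm remains forever divided into distant groups of at most three. Failure thus has positive probability for a random start in a large enough workspace. This remains true when the wheel speeds carry constant random errors that have a density.

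## I. Introduction

Swarm robotics asks how little an individual robot needs in order for a group to accomplish a task. Aggregation, in which robots must come together without an agreed meeting point, is a standard test of this question. It can be achieved with very coarse sensing. For example, Yu, LaValle and Liberzon [1] obtained rendezvous for car-like agents with a three-valued sensor, assuming that agents merge when they meet.

Gauci et al. [2] considered disc-shaped robots that cannot overlap, have no memory, and receive one bit of input: whether another robot is in their line of sight (LoS). A controller for such robots is *bimodal*, meaning that it consists of one pair of wheel speeds for each value of the bit. They found by grid search a controller that aggregates large swarms in simulations and experiments.

Daymude et al. [3] showed that this success is not guaranteed. For every $n\ge4$, they constructed deadlocked states for the controllers that search by reversing along a clockwise circle, a class that includes the controller of [2].

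Steinberg and Solovey [4] then treated general controllers. Their main theorem assigns to each controller $u$ a swarm size $n_u$ and one initial state from which $u$ fails. Some of their counterexamples are rings of touching robots whose size grows with a turning radius of $u$, so their proof gives no uniform bound on $n_u$. They proved that failure has positive probability when $n\ge4$ is even and the controller searches along a backward circle of radius greater than $1.707$ robot radii. For other classes they noted that their counterexample is destroyed by perturbations, or left its stability open. They also gave a controller $u^*$ that aggregates two robots.

These results leave open whether three robots can be aggregated, whether a controller can be tailored to a given larger swarm size, and whether some controller succeeds from almost every initial state.

**Contribution.** We answer all three questions under the assumptions of [4], which exclude noise, pushing and slippage.

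**(i)** The controller $u^*$ aggregates three robots from every initial state, in time linear in the initial diameter (Theorem 1).

**(ii)** For every controller and *every* $n\ge4$, aggregation fails on a nonempty *open* set of initial states. From these states, the robots stay in groups of at most three, separated by any prescribed distance (Theorem 2). By (i), the bound $n\geq 4$ cannot be lowered.

**(iii)** For every controller and every $n\ge4$, a random start in a large enough workspace fails with positive probability. This also holds under static wheel noise with a density (Corollary 1), a type of noise examined only by simulation in [4].

## II. Preliminaries and Problem Definition

The robots are closed discs of radius $r$ in the obstacle-free plane. Write $e(\theta)=(\cos\theta,\sin\theta)$, and let $\perp$ denote rotation by $+\pi/2$. Robot $i$ has center $p_i$, orientation $\theta_i$ and heading $h_i=e(\theta_i)$. Its *ray* is $\{p_i+sh_i:s\ge0\}$. Put
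$$d_{ij}=\|p_j-p_i\|,\qquad e_{ij}=(p_j-p_i)/d_{ij},\qquad D=\max_{i,j}d_{ij}.$$
The free space $\mathcal X_f^n\subset(\mathbb R^2\times S^1)^n$ consists of the states with $d_{ij}\ge2r$ for all $i\neq j$. Two robots *touch* if $d_{ij}=2r$. The ray of $i$ meets robot $j$ exactly when the angle between $h_i$ and $e_{ij}$ is at most $\arcsin(r/d_{ij})$, which never exceeds $\pi/6$.

A pair of wheel speeds determines a tangential speed and an angular velocity. We therefore write a bimodal controller as $u=(v_0,\omega_0,v_1,\omega_1)$, where mode $1$ applies when another robot is in the LoS and mode $0$ applies otherwise.

As in [4], there is no noise, robots cannot push one another, and wheels do not slip. An obstructed robot therefore slows down or stalls on its commanded path, but does not leave it. We must also specify what happens when a ray is tangent to a robot, since the sensor may then switch arbitrarily fast. Following Filippov [5], we allow any mixture of the two modes there.

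Formally, a *trajectory* is a Lipschitz curve $[0,\infty)\to\mathcal X^n_f$ such that, for almost every time,
$$\dot p_i=(a_iv_0+b_iv_1)h_i,\qquad \dot\theta_i=a_i\omega_0+b_i\omega_1. \tag{1}$$
Here the weights $a_i,b_i\ge0$ are measurable, satisfy $a_i+b_i\le1$, and obey two rules.

- **Sensing.** If the ray of $i$ meets the interior of another robot, then $a_i=0$. If it meets no other robot, then $b_i=0$.
- **Free motion.** If $i$ touches no robot, then $a_i+b_i=1$.

Our theorems hold for *all* trajectories. They thus depend neither on how tangencies are resolved nor on how much a contact slows a robot. Statements about derivatives and weights are understood to hold almost everywhere.

A trajectory exists from every state in $\mathcal X_f^n$. Indeed, freeze every robot that touches another, and require $a_i+b_i=1$ for the rest. This gives a bounded, upper semicontinuous differential inclusion with nonempty compact convex values, which has a solution [5]. Follow it until an unfrozen robot makes contact, freeze that robot, and repeat at most $n$ times.

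Fix a padding $\rho\ge0$. A state is *aggregated* if the union of the closed discs of radius $r+\rho$ centered at the $p_i$ is connected.

**Problem 1.** For which $n\ge2$ is there a bimodal controller under which every trajectory of $n$ robots reaches an aggregated state?

## III. Aggregation for Three Robots

The controller $u^*$ of [4] turns on the spot when nothing is seen and drives straight forward otherwise. In our notation,
$$u^*=(0,\omega_0,v,0),\qquad \omega_0\ne0,\quad v>0.$$
Let $D_0$ be the initial value of $D$.

**Theorem 1.** *Let $n\in\{2,3\}$ and $\rho\ge0$. Every trajectory of $u^*$ reaches an aggregated state by time $C_0D_0$, where $C_0$ depends only on $r$ and $u^*$. Moreover, the total time spent in nonaggregated states is finite.*

The linear order is optimal, because speeds are bounded. It suffices to treat $\rho=0$.

### A. A potential for three robots

The perimeter of a pursuit polygon is a known Lyapunov function for rendezvous [1]. It is not monotone here: a robot may aim at the edge of another, so a robot located between the other two can increase the perimeter. The diameter is not monotone either. However, a suitable maximum of the two is. Let
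$$P=d_{12}+d_{13}+d_{23},\qquad E=P-2D,\qquad V=\max\{P,\,2D+r\}.$$

If two sides of the triangle tie for longest, then $E$ equals the third side and is at least $2r$. The longest side is therefore unique whenever $E<2r$. Call a state *flat* if $E\le r$, and call the robot opposite the longest side of a flat state its *middle* robot.

Let $\ell(t)$ be the total distance traveled by the robots up to time $t$, excluding any motion of a robot while it is the middle robot of a flat state.

**Lemma 1.** *Along every trajectory of $u^*$ with $n=3$, we have $\dot V\le-\frac{r}{8D}\dot\ell$. Consequently, $\ell(\infty)\le18D_0^2/r$.*

*Proof.* The function $V$ is the maximum of the four smooth functions $P$ and $2d_{ij}+r$. At almost every time, $\dot V$ equals the derivative of any one of them that attains the maximum. We bound the contribution of each moving robot separately. The ray of such a robot meets another robot.

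*(C1) The state is not flat.* Then $V=P$. Suppose the ray of $i$ meets $j$, and let $k$ be the third robot. The contribution of $i$ to $\dot P$ is $-\|\dot p_i\|\,h_i\cdot(e_{ij}+e_{ik})$.

Let $\varphi$ be the angle of the triangle at $i$, and put $\psi=(\pi-\varphi)/2$ and $\delta=\arcsin(r/d_{ij})$. The half-angle formula and $E>r$ give
$$\sin^2\psi=\frac{P(P-2d_{jk})}{4d_{ij}d_{ik}}\ge\frac{(2d_{ik}+r)\,r}{4d_{ij}d_{ik}}.$$
Since $d_{ij}\ge2r$,
$$\sin^2\psi-\sin^2\delta\ \ge\ \frac{r(d_{ij}-2r)}{2d_{ij}^2}+\frac{r^2}{4d_{ij}d_{ik}}\ \ge\ \frac{r(2d_{ij}-3r)}{4d_{ij}D}\ \ge\ \frac r{8D}.$$
In particular, $\psi>\delta$. The vector $e_{ij}+e_{ik}$ has length $2\sin\psi$ and makes an angle of at most $\varphi/2+\delta$ with $h_i$. Hence
$$h_i\cdot(e_{ij}+e_{ik})\ge2\sin\psi\,\sin(\psi-\delta)\ge\sin(\psi+\delta)\sin(\psi-\delta)=\sin^2\psi-\sin^2\delta\ge\frac r{8D}.$$

*(C2) The state is flat.* Let $j$ be the middle robot, so that $V=2d_{ik}+r$. Robot $j$ contributes nothing, and robot $i$ contributes $-2\|\dot p_i\|\,h_i\cdot e_{ik}$. We show that $h_i\cdot e_{ik}\ge 3r/(4D)$. The argument for $k$ is symmetric.

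If the ray of $i$ meets $k$, then $h_i\cdot e_{ik}\ge\cos(\pi/6)$, which suffices. If it meets $j$, define $\varphi$ and $\delta$ as above. The law of cosines and $E\le r$ give
$$1-\cos\varphi=\frac{E(2D-2d_{ij}+E)}{2d_{ij}D}\le\frac r{d_{ij}}-\frac{r(2d_{ij}-r)}{2d_{ij}D}\le\frac12-\frac{3r}{4D}.$$
Thus $\varphi<\pi/3$ and $\varphi+\delta<\pi/2$. It follows that
$$h_i\cdot e_{ik}\ge\cos(\varphi+\delta)\ge\cos\varphi-\sin\delta\ge\frac{3r}{4D}.$$

This proves the first claim. Since $V\ge2D$, it implies $\frac{d}{dt}V^2\le-\frac r2\dot\ell$. The second claim follows from $V(0)\le3D_0$. ∎

### B. From bounded travel to aggregation

A finite bound on travel does not by itself rule out robots that approach each other forever without touching. To exclude this, we use the turning mode. Put
$$\tau=\frac r{4v}+\frac{2\pi}{|\omega_0|}.$$

**Lemma 2.** *For $n\in\{2,3\}$, every trajectory of $u^*$ spends total time at most $219(D_0/r)^2\tau$ in nonaggregated states.*

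*Proof.* Call a robot *isolated* when it touches no other. We first show the following.

(∗) If robots $i$ and $k$ together travel at most $r/4$ during a closed, possibly unbounded, time interval $I$, then $i$ is isolated for time at most $\tau$ in $I$.

During $I$, the vector $p_k-p_i$ stays within $r/4$ of its first value. Hence there is a fixed open arc of orientations for which the ray of $i$ meets the interior of $k$ at any time in $I$. On this arc $\dot\theta_i=0$, so $\theta_i$ cannot traverse it. As $\theta_i$ is monotone, it changes by at most $2\pi$, and $\int_Ia_i\le2\pi/|\omega_0|$. Also $\int_Ib_i\le r/(4v)$. An isolated robot has $a_i+b_i=1$, which proves (∗).

Let $n=3$. By Lemma 1, we can cover $[0,\infty)$ by at most $1+72(D_0/r)^2\le73(D_0/r)^2$ closed intervals, on each of which $\ell$ grows by at most $r/4$. Every nonaggregated state has an isolated robot. We show that such states occupy time at most $3\tau$ in each of these intervals $I$.

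If no flat state occurs in $I$, then $\ell$ counts all motion in $I$, and (∗) applies to each of the three robots.

Suppose a flat state does occur in $I$. The function $E$ is the minimum of the three expressions $d_{ij}+d_{jk}-d_{ik}$, so it is $2$-Lipschitz in each position. All motion is counted while $E>r$, so $E\le3r/2$ throughout $I$. The longest side is then unique throughout $I$, and by continuity it is always the same side $ik$. Neither $i$ nor $k$ is a middle robot during $I$, so (∗) applies to both. Finally, whenever the third robot $j$ is isolated, so is $i$, because $d_{ik}\ge d_{ij}>2r$. The nonaggregated time in $I$ is thus at most $2\tau$.

For $n=2$ we have $\dot d_{12}\le-\cos(\pi/6)(\|\dot p_1\|+\|\dot p_2\|)$. The total travel is at most $2D_0\le18D_0^2/r$, and the same subdivision together with (∗) gives the bound. ∎

*Proof of Theorem 1.* Only the linear time bound remains. Put $T_1=r/v+4\pi/|\omega_0|$. We claim that there is $D_*$, depending only on $r$ and $u^*$, such that
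$$D(t_0)\ge D_*\quad\Longrightarrow\quad V(t_0+T_1)\le V(t_0)-r/2.$$

Let $i$ be opposite a shortest side $jk$ at time $t_0$. Then $d_{ij},d_{ik}\ge D(t_0)/2$, and the angle $\varphi$ at $i$ is at most $60^\circ$. No robot travels more than $vT_1$ during $[t_0,t_0+T_1]$. If $D_*$ is large, then throughout this window $d_{ij},d_{ik}\ge12r$, and $e_{ij},e_{ik}$ stay within $5^\circ$ of their first values. In particular, $i$ is isolated and $\varphi\le70^\circ$. Moreover,
$$P-2d_{jk}=\frac{4d_{ij}d_{ik}\cos^2(\varphi/2)}P\ge\min\{d_{ij},d_{ik}\}\cos^235^\circ>r,$$
so $i$ is never a middle robot in the window.

When $i$ moves, its heading is within $5^\circ$ of one of $e_{ij},e_{ik}$, and so within $75^\circ$ of both. Since $\cos75^\circ>1/4$, it contributes at most $-\|\dot p_i\|/2$ to $\dot V$. The other contributions are nonpositive by the proof of Lemma 1. It therefore suffices to show that $i$ travels at least $r$ in the window.

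Suppose it does not. Then it turns by more than $4\pi$, so its ray sweeps across the whole of robot $j$. During this sweep, $y=(p_j-p_i)\cdot h_i^\perp$ traverses $(-r,r)$. While it does so, $b_i=1$, $\dot\theta_i=0$ and $|\dot y|\le v$. The sweep thus lasts at least $2r/v$, during which $i$ travels at least $2r$. This contradiction proves the claim.

As $V(0)\le3D_0$, we have $D<D_*$ at some time no later than $6T_1D_0/r$. By Lemma 2, an aggregated state follows within a further time depending only on $r$ and $u^*$. Since $D_0\ge2r$, the theorem follows. ∎

## IV. Impossibility of Aggregation for $n>3$ Robots

We now show that no controller works for any larger swarm. Call a trajectory *$L$-split* if the robots can be partitioned into groups of at most three so that robots in different groups are at distance greater than $L$ at all times. If $n\ge4$ and $L\ge2(r+\rho)$, an $L$-split trajectory is never aggregated.

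**Theorem 2.** *For every bimodal controller $u$, every $n\ge4$ and every $L>0$, there is a nonempty open set of initial states, in which no two robots touch, from which every trajectory is $L$-split.*

*Consequently, by Theorem 1, the controller sought in Problem 1 exists if and only if $n\le3$.*

*Proof.* We may increase $L$, and we assume $L\ge2r$. The following four cases cover all controllers.

| Case | Condition | Mechanism |
|---|---|---|
| 1 | $v_0\ne0$ or $v_1>0$ | stable deadlock |
| 2 | $v_0=0$, and $v_1=0$ or $\omega_0=0$ | no translation |
| 3 | $v_0=0$, $v_1<0$, $\omega_0\omega_1>0$ | dispersal |
| 4 | $v_0=0$, $v_1<0$, $\omega_0\ne0$, $\omega_0\omega_1\le0$ | locked retreat |

Reflecting the plane reverses the signs of both angular velocities. In Cases 3 and 4 we may thus assume $\omega_0>0$, and there we write $w=-v_1>0$.

**Case 1: stable deadlock.** We use mutually blocking pairs and triples, as in [3], together with the face-to-face blocking of [4]. A potential argument shows that these deadlocks survive perturbation. For later use, we let each robot $i$ have its own controller, subject to $v_0^i\ne0$ or $v_1^i>0$.

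Partition the robots into pairs and at most one triple. Let the members of each group touch one another, and place robots of different groups more than $\max\{L+2r,6nr\}$ apart. Let $c_i$ denote the current centroid of the group of $i$, and call $c_i-p_i$ the *inward* direction of $i$.

Seen from $p_i$, the center of each groupmate lies within $\pi/6$ of the inward direction. A ray at an angle greater than $\pi/3$ from that direction therefore misses all groupmates. The remaining robots together subtend an angle less than $\pi/6$. We can thus choose the headings as follows.

- If $v_1^i>0$, aim at the center of a groupmate.
- Otherwise, if $v_0^i>0$, choose a ray that meets no robot, at an angle in $(\pi/3,\pi/2)$ from the inward direction.
- Otherwise $v_0^i<0$. Choose a ray that meets no robot, at an angle in $(\pi/2,\pi)$ from the inward direction.

Call the resulting state $x^*$. The sensing rule allows each robot only one mode $(v^i,\omega^i)$ at $x^*$, and $v^ih_i\cdot(c_i-p_i)>0$. Both properties persist under small perturbations. So there are $\kappa>0$ and a compact neighborhood $N$ of $x^*$ such that every trajectory, while in $N$, satisfies
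$$\dot p_i\cdot(c_i-p_i)\ge\kappa\|\dot p_i\|,\qquad|\dot\theta_i|=|\omega^i/v^i|\,\|\dot p_i\|. \tag{2}$$
We take $N$ so small that in $N$ every center is within $r$ of its position in $x^*$.

Summing over the groups $G$, define
$$W=\sum_i\|p_i-c_i\|^2=\sum_G\frac1{|G|}\sum_{\{i,j\}\subset G}d_{ij}^2.$$
All distances within groups equal $2r$ at $x^*$, so $W\ge W(x^*)$ on $\mathcal X_f^n$. In $N$, (2) gives
$$\dot W=2\sum_i(p_i-c_i)\cdot\dot p_i\le-2\kappa\sum_i\|\dot p_i\|.$$
Until a trajectory from $x_0\in N$ leaves $N$, its total travel is therefore at most $(W(x_0)-W(x^*))/(2\kappa)$. By (2), its total turning is at most a constant multiple of this quantity.

If $x_0$ is close enough to $x^*$, the trajectory thus never reaches the boundary of $N$, and it is $L$-split. The states in a small open neighborhood of $x^*$ with all $d_{ij}>2r$ form the required open set. It is nonempty, because each group can be dilated slightly about its centroid.

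**Case 2: no translation.** Take the states in which all distances exceed $L$ and no ray meets another robot. They form a nonempty open set. If $v_1=0$, no center ever moves. If $\omega_0=0$, the right-hand side of (1) vanishes on this open set, so trajectories starting there are constant.

**Case 3: dispersal.** Here the robots keep turning in one direction and back away briefly from each robot they see. A robot backing away from one neighbor may approach another, so we control the diameters of all subsets simultaneously.

Let $\omega_-$ and $\omega_+$ be the smaller and the larger of $\omega_0,\omega_1$. Define
$$T=\frac{2\pi}{\omega_-},\qquad r'=r+2wT,\qquad C=\frac{\pi wr'}{\omega_-}\Big\lceil\frac{\omega_+}{\omega_-}\Big\rceil,\qquad c=\frac{wr}{2\omega_+},$$
$$K=\max\Big\{4,\frac{8nC}c\Big\},\qquad \Lambda=\max\Big\{L+2r',\ \frac{4nC}r,\ \frac{4nCr'K^n}c\Big\}.$$
Writing $\operatorname{diam}S$ for the largest distance between centers of robots in $S$, consider the property
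$$\operatorname{diam}S\ge\Lambda K^{|S|-2}\quad\text{for every set } S \text{ of at least two robots}. \tag{3}$$
It holds on the open set where all distances exceed $\Lambda K^{n-2}$. We show that if (3) holds at time $t_0$, then all distances exceed $L$ during $[t_0,t_0+T]$, and (3) holds again at $t_0+T$. Induction then completes the case. In the rest of this case, $d_{ik}$ and $e_{ik}$ denote values at time $t_0$.

*Motion in one window.* Each robot travels at most $wT$, so all distances remain at least $\Lambda-2wT>L$. There are no contacts, and $\dot\theta_i\in[\omega_-,\omega_+]$. Each robot makes at least one and at most $\lceil\omega_+/\omega_-\rceil$ full turns.

Whenever the ray of $i$ meets $k$, the heading $h_i$ is within $\arcsin(r'/d_{ik})$ of $e_{ik}$. This arc of headings has length at most $\pi r'/d_{ik}$. Hence
$$\text{robot } i \text{ travels at most } C/d_{ik} \text{ while its ray meets } k. \tag{4}$$
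In particular, each robot travels at most $nC/\Lambda\le r/4$ in the window.

It follows that the ray of $i$ meets the interior of $j$ whenever the angle between $h_i$ and $e_{ij}$ is less than $r/(2d_{ij})$. This situation occupies time at least $r/(\omega_+d_{ij})$, during which $b_i=1$ and $h_i\cdot e_{ij}\ge1/2$. Therefore
$$\int_{t_0}^{t_0+T}wb_i\max\{h_i\cdot e_{ij},0\}\,dt\ge\frac c{d_{ij}}. \tag{5}$$

*Preservation of (3).* Fix $S$, and let $\Delta$ be its diameter at $t_0$. If $\Delta\ge2\Lambda K^{|S|-2}$, then the inequality for $S$ persists, since the diameter changes by at most $r/2$.

Otherwise, choose $i,j\in S$ with $d_{ij}=\Delta$. The displacement of $i$ in direction $-e_{ij}$ is $\int wb_i\,h_i\cdot e_{ij}\,dt$. By (5), the positive part of the integrand contributes at least $c/\Delta$. We bound the negative part according to the robot $k$ met by the ray.

- Let $k\notin S$. Applying (3) to $S\cup\{k\}$ gives $\operatorname{diam}(S\cup\{k\})>K\Delta/2>\Delta$. Thus $d_{ik}\ge K\Delta/2-\Delta\ge K\Delta/4$. By (4), all such $k$ together account for at most $4nC/(K\Delta)\le c/(2\Delta)$.
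- Let $k\in S$. Then $d_{jk}\le d_{ij}$, so $e_{ik}\cdot e_{ij}\ge0$. While the ray meets $k$, we have $h_i\cdot e_{ij}\ge-r'/d_{ik}\ge-r'/\Lambda$. By (4) and $\Delta<2\Lambda K^n$, all such $k$ together account for at most
$$\frac{nCr'}{\Lambda^2}\le\frac{2nCr'K^n}{\Lambda\Delta}\le\frac c{2\Delta}.$$

The displacement of $i$ in direction $-e_{ij}$ is thus nonnegative. By symmetry, so is that of $j$ in direction $e_{ij}$. Their distance at $t_0+T$ is at least $\Delta$, and (3) is preserved.

**Case 4: locked retreat.** In [4], two exactly aligned robots reverse away from each other forever, but the example does not survive perturbation. We instead let the robots turn until they lock onto each other's edges, which aligns them automatically. For odd $n$, the extra robot tracks a member of one pair.

*Initial states.* Assume $L\ge2r+2w/\omega_0$. Put $m=\lfloor n/2\rfloor$ and $\varepsilon=1/(2n)$, and let $\Lambda$ be a new, sufficiently large parameter. Constants in $O(\cdot)$ depend only on $u$, $r$ and $n$.

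Each robot $i$ receives a *nominal heading* $\nu_i$ and a *target*. Form $m$ pairs. The members of pair $g\in\{0,\dots,m-1\}$ have nominal headings $e(g\pi/m)$ and $-e(g\pi/m)$, and are each other's targets. Each paired robot $i$ starts at distance less than $r$ from $-\Lambda\nu_i$.

Let $A$ be the paired robot with nominal heading $e(0)$, and let $B$ be its partner. If $n$ is odd, the remaining robot $F$ joins their group. It has nominal heading $e(0)$ and target $B$, and starts at distance less than $r$ from $-\Lambda e(0)+\varepsilon\Lambda(1,1)$.

For a robot $i$ with target $j$, define
$$\delta_i=\arcsin(r/d_{ij}),\qquad\gamma_i=\arg(p_j-p_i)-\delta_i,\qquad\alpha_i=\gamma_i-\theta_i,$$
with angles chosen continuously in time. Thus $\gamma_i$ is the orientation at which a ray turning counterclockwise first meets the target. The ray meets the target exactly when $\alpha_i\in[-2\delta_i,0]$ modulo $2\pi$, and meets its interior when $\alpha_i$ is interior to this range. We require $0<\alpha_i(0)<r/\Lambda$ for all $i$. These conditions define a nonempty open set of initial states.

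Suppose, for a contradiction, that there is a first time $t^*\geq 0$ at which two robots are at distance at most $L$, or the ray of some robot meets a robot other than its target. We analyze the motion on $[0,t^*]$.

*Tracking.* Differentiating $(p_j-p_i)\cdot e(\gamma_i)^\perp=r$ gives
$$\sqrt{d_{ij}^2-r^2}\;\dot\gamma_i=\dot p_j\cdot e(\gamma_i)^\perp-wb_i\sin\alpha_i. \tag{6}$$
The term $-wb_i\sin\alpha_i$ is nonnegative, because $b_i>0$ only when the ray meets the target. Our assumption on $L$ also gives $|\dot\gamma_i|<\omega_0$.

If $0<\alpha_i<\pi$, then $\dot\alpha_i=\dot\gamma_i-\omega_0<0$. If $-2\delta_i<\alpha_i<0$, then $\dot\alpha_i=\dot\gamma_i-\omega_1\ge\dot\gamma_i$. Consequently,
$$\dot\gamma_i\ge0\text{ on }[0,t]\quad\Longrightarrow\quad0\le\alpha_i\le r/\Lambda\text{ on }[0,t]. \tag{7}$$

*The pairs.* For partners $i,j$ we have $e(\gamma_j)=-e(\gamma_i)$. The right-hand side of (6) therefore equals $-wb_j\sin\alpha_j-wb_i\sin\alpha_i\ge0$, and (7) applies to both robots. Each then translates only when its angle $\alpha$ is zero, so this right-hand side vanishes. Hence $\gamma_i$ is constant,
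$$\alpha_i(t)=\max\{\alpha_i(0)-\omega_0t,\,0\},$$
and robot $i$ moves only in direction $-e(\gamma_i)$. In particular, $\|h_i-\nu_i\|=O(1/\Lambda)$.

*The extra robot.* Use positively oriented coordinates $(X,Y)$ with origin $p_A(0)$ and $X$-axis along $e(\gamma_A)$, and measure angles from this axis. Robot $A$ moves left along $Y=0$, and $B$ moves right along $Y=r$. Both initial coordinates of $F$ equal $\varepsilon\Lambda+O(1)$, and
$$\gamma_F(0)=-\arctan\frac{\varepsilon}{2-\varepsilon}+O(1/\Lambda).$$
For large $\Lambda$, this gives $-2\varepsilon/3+r/\Lambda<\gamma_F(0)<0$.

As long as $\gamma_F\in(-\varepsilon,0)$, we have $\dot p_B\cdot e(\gamma_F)^\perp=-\|\dot p_B\|\sin\gamma_F\ge0$. By (6) and (7), $\gamma_F$ is then nondecreasing and $\theta_F\in(-2\varepsilon/3,0)$. As $F$ moves backward, $Y_F$ is nondecreasing. Now $\gamma_F=0$ would mean $Y_B-Y_F=r$, that is, $Y_F=0$, which is impossible. So these conclusions hold on all of $[0,t^*]$, and
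$$Y_F\ge\varepsilon\Lambda-O(1). \tag{8}$$

*Positions.* For large $\Lambda$, every robot now satisfies $\|h_i-\nu_i\|\le\varepsilon$ on $[0,t^*]$. Put $s=w\omega_0/(\omega_0-\omega_1)$. Integrating $\dot\theta_i=\omega_0-b_i(\omega_0-\omega_1)$ shows that the distance traveled by any robot up to time $t$ is
$$w\int_0^tb_i=st+O(1). \tag{9}$$
With $\Lambda_t=\Lambda+st$, it follows that
$$\|p_i(t)+\Lambda_t\nu_i\|\le\sqrt2\,\varepsilon\Lambda+\varepsilon st+O(1)\le2\varepsilon\Lambda_t. \tag{10}$$

*Nothing happens at $t^*$.* If $i$ and $k$ belong to different groups, then $|\nu_k\cdot\nu_i^\perp|\ge\sin(\pi/m)\ge2/m\ge8\varepsilon$. By (10) and $\|h_i-\nu_i\|\le\varepsilon$,
$$|(p_k-p_i)\cdot h_i^\perp|\ge(8\varepsilon-2\varepsilon-4\varepsilon)\Lambda_t>L.$$
So $d_{ik}>L$, and the ray of $i$ misses $k$. Also by (10), each robot is at distance at least $(2-4\varepsilon)\Lambda_t>L$ from its target. For odd $n$, three checks remain.

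- By (9), $X_F-X_A\ge\varepsilon\Lambda-O(1)>L$. Hence $d_{AF}>L$, and the ray of $F$, along which $X$ increases, misses $A$.
- The ray of $A$ lies in $Y\le0$, so it misses $F$ by (8).
- From time $r/(\Lambda\omega_0)$ on, the ray of $B$ lies in $Y=r$. Before that time, the disc of $F$ is within $4\Lambda$ of $p_B$, and the points of the ray within this distance have $Y\le5r$. In both situations the ray misses $F$ by (8).

This contradicts the definition of $t^*$. All distances therefore exceed $L$ forever, which completes the last case. ∎

## V. Nonsingularity of Nonaggregating States

Since the sets in Theorem 2 are open, random initialization does not avoid them. Nor do small fixed errors in the motors. By *static noise* we mean that the speed of each of the $2n$ wheels is shifted by a random constant, where these constants have a joint density.

**Corollary 1.** *Fix a bimodal controller, $n\ge4$ and $\rho\ge0$. Draw the initial state uniformly from the states of $\mathcal X^n_f$ whose centers lie in a sufficiently large square. With positive probability, no trajectory from this state aggregates. The same holds for almost every realization of static noise, with a square that does not depend on the realization.*

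*Proof.* Apply Theorem 2 with $L=2(r+\rho)$. For a large square, the sample space contains a nonempty open subset of the resulting set, and this subset has positive volume.

Under static noise, robot $i$ runs its own bimodal controller, with $v_0^i$ equal to $v_0$ plus the mean of its two shifts. Almost surely $v_0^i\ne0$ for all $i$, so Case 1 of the proof of Theorem 2 applies. The centers in the state $x^*$ used there can be chosen as a function of $n$, $r$ and $L$ alone, and the open set keeps all centers within $r$ of them. One square therefore serves for all such realizations. ∎

**Discussion.** Because $L$ is arbitrary, Theorem 2 also rules out weaker goals. No controller can guarantee, even from almost every initial state, that some four robots will be simultaneously within a prescribed distance of one another.

The trajectories in Cases 2–4 involve no contacts, so these cases hold under any collision law. Case 1 does use the absence of pushing and slippage, as do the deadlocks in [3] and [4]. So does Theorem 1.

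## VI. Future Work

Without pushing and slippage, three is the largest number of robots that a bimodal controller can always aggregate. We have not addressed robots that slide along or push one another. The simulations in [4] suggest that failure can persist with slippage, and it would be interesting to determine the threshold in that setting. Corollary 1 also gives no useful estimate of the failure probability, and one may ask how small the best controller can make it for a given swarm size and workspace. Finally, it remains to find the least additional sensing or memory that suffices for four robots.
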